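# Polynomial-Time Approximation Schemes and Sherali-Adams Gaps for Constraint Satisfaction Problems with Dense Marginals of Order above Half the Arity

Claude

*Autonomous unpublished manuscript*

**Abstract** Yoshida and Zhou showed that a constant number of Sherali-Adams rounds approximates Max-$k$-CSP when the distribution of constraint scopes is dense or locally dense. We ask what happens when only its marginals on $t$ of the $k$ coordinates have this property. For fixed arity, domain and density, and every $t>k/2$, we give a deterministic polynomial-time approximation scheme with additive error $\epsilon$. It applies, for instance, to Max-3-CSP on every Steiner triple system, where there are only $\Theta(n^2)$ constraints. The Sherali-Adams hierarchy does not give such a scheme: for $k\ge3$ it needs $\Omega(\log n)$ rounds even when $t=k-1$. For $t>k/2$ we show that $2^{O(\sqrt{\log n})}$ rounds suffice, and that $O(\log n)$ rounds suffice once semidefinite constraints are added. Assuming Gap-ETH, the exponent of the running time must grow with $1/\epsilon$, already for $k=3$, $t=2$ and a domain of size 8.

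**Keywords** Sherali-Adams hierarchy, approximation schemes, constraint satisfaction problems, dense marginals, Steiner systems, matrix concentration

**Mathematics Subject Classification** 68Q25, 68W20, 68W25

## 1 Introduction

An instance of Max-$k$-CSP has $n$ variables over a finite domain $D$, a distribution $\omega$ on $k$-tuples of variables (the *scopes*), and a payoff function for each scope. The task is to maximize the expected payoff. Throughout, $k$ and $D$ are fixed.

The problem has no polynomial-time approximation scheme (PTAS) unless P = NP [4]. It does have one when $\omega$ is *dense*, that is, at most a constant times the uniform distribution [3, 14]. The same holds when $\omega$ is *locally dense*, a condition that also covers metric weights [26].

Density requires $\Omega(n^k)$ constraints, and this count cannot be lowered much without further assumptions. Under the Exponential Time Hypothesis, approximation schemes for instances with $O(n^{k-1})$ constraints need time $2^{n^{1-o(1)}}$ [13].

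We weaken density in a different way. Call $\omega$ *$t$-wise dense* if its marginal on every $t$ coordinates is dense. For $t=k$ this is ordinary density, while $t=1$ allows all bounded-degree instances. In between lie the Steiner systems, in which every $t$ variables occur together in exactly one constraint. More generally, the condition holds whenever there are $\Omega(n^t)$ equally weighted constraints on distinct variables and every $t$ variables share $O(1)$ of them. Our question is the following.

*For which $t$ does $t$-wise density give a PTAS, and does the Sherali-Adams hierarchy find it?*

### 1.1 Relaxation hierarchies and conditioning

The $\ell$-round Sherali-Adams relaxation is a linear program of size $n^{O(\ell)}$. Its solutions are consistent local distributions on the sets of at most $\ell$ variables. Yoshida and Zhou [28], building on [5, 24, 27], used it to unify the schemes for dense and locally dense instances. They condition a solution on a constant number of random variables. The variables of a typical scope then become nearly independent, and can be rounded separately.

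This step fails for dense marginals. Take the triples $(u,v,u+v)$ in $\mathbb F_2^m$ as scopes, and assign values by a random linear function. After any $m-10$ values are revealed, the three values on a typical scope are still individually uniform and still sum to zero.

### 1.2 Our results

Our first theorem says that density on every majority of the coordinates is enough.

**Theorem 1 (Informal version of Theorem 5)** *Let $t>k/2$. If all $t$-coordinate marginals are dense or all are locally dense, then Max-$k$-CSP can be approximated within additive error $\epsilon$ in deterministic time $n^{O(1/\epsilon^2)}$.*

This is the running time obtained in [3, 28] for $t=k$, although the instance may now have only $\Theta(n^{\lfloor k/2\rfloor+1})$ constraints. The payoffs are arbitrary and no expansion is assumed. If every constraint is satisfiable, the optimum is at least $|D|^{-k}$, so we also get a $(1-\epsilon)$-approximation. A bisection constraint can be added (Theorem 7).

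Next we bound the number of rounds that the hierarchy needs.

**Theorem 2 (Informal version of Theorem 6)** *For the same instances and fixed $\epsilon$, the Sherali-Adams relaxation has additive integrality gap at most $\epsilon$ after $2^{O(\sqrt{\log n})}$ rounds. With semidefinite constraints, $O(\log n)$ rounds suffice.*

**Theorem 3 (Informal version of Theorem 9)** *For $k\ge3$ and fixed $\epsilon$, there are Max-$k$-XOR instances whose marginals on every $k-1$ coordinates are uniform, whose optimum is at most $1/2+\epsilon$, and whose Sherali-Adams value is at least $1-\epsilon$ after $\Omega(\log n)$ rounds.*

Thus the constant-round theorem of [28] needs density on all $k$ coordinates, whereas a PTAS does not.

#### 1.2.1 Limits on further improvement

For dense instances, the exponent of $n$ can be made independent of $\epsilon$ [2, 14]. This is no longer possible here.

**Theorem 4 (Informal version of Theorem 8)** *Assuming Gap-ETH, additive error $\epsilon$ for 2-wise dense Max-3-CSP over a domain of size 8 requires time $n^{\Omega(\epsilon^{-1/3})}$.*

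The condition $t>k/2$ meets a known barrier. For $t<k/2$, a random $k$-XOR instance with $Cn^t\log n$ constraints is $t$-wise dense with high probability, by the Chernoff bound. Its optimum is $1/2+o(1)$, yet $n^{\Omega(1)}$ rounds of the Lasserre hierarchy fail to refute it [20].

We do not know whether a PTAS exists when $t=k/2\ge2$. We show only that conditioning on $O(\log n)$ variables can fail there (Theorem 10). We also leave open the gap between the two Sherali-Adams bounds.

### 1.3 Proof overview

Fix a coordinate $i$, and split the other coordinates into two halves of size at most $\lfloor k/2\rfloor$. The constraints that have a given variable at coordinate $i$ form a matrix, with rows indexed by one half and columns by the other. Each half together with $i$ has at most $t$ coordinates. So $t$-wise density bounds the row and column sums, and hence the operator norm.

The effect of an assignment at coordinate $i$ is an average of these matrices. By matrix concentration, the values of $O(\log n)$ random variables determine this average up to a small operator norm. This holds even if the sample contains no constraint at all. We guess the optimal values on the sample and use convex programming to find a fractional assignment with nearly the same averages. It can replace the optimum one coordinate at a time with little loss.

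For the hierarchy, the same matrices turn conditioning into a matrix martingale. If dependence persists, the martingale correlates with the moment matrix of the conditioned solution, although its norm is small. This is impossible when the moment matrix is positive semidefinite. A Sherali-Adams moment matrix is only locally positive semidefinite, and a random-walk argument makes up the difference at the cost of more rounds.

Both Theorem 3 and Theorem 4 encode a small instance in Hadamard codes, whose tests have dense marginals.

### 1.4 Comparison to previous works

Fotakis, Lampis and Paschos [13] gave subexponential schemes for instances with $\Omega(n^{k-1+\delta})$ constraints. Sparse instances have a PTAS under pseudorandomness [11] or bounded threshold rank [1, 5]. Steiner triple systems do not have bounded threshold rank: the graph joining a variable to the pairs that complete it to a triple is a disjoint union of $n$ stars. We know of no earlier PTAS for them.

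Our algorithm follows the exhaustive sampling of Arora, Karger and Karpinski [3]. The closest earlier technique is that of Brandão and Harrow [8], who combine matrix Hoeffding sampling with a semidefinite feasibility test to estimate operator norms. Their de Finetti theorem [7] also has a logarithmic number of rounds. The underlying fact, that bounded matrices of dimension $N$ can recover only $O(\log N)$ independent bits, is the one behind the lower bound for two-query locally decodable codes [19]; see also [9]. We add the observation that dense marginals supply such matrices at every coordinate, and the martingale analysis of conditioning.

Lemma 6 is a version of the local-to-global argument of O'Donnell and Schramm [23] and Hopkins, Schramm and Trevisan [18]. The random erasures in Theorem 9 follow the gap constructions of [10, 27]. Theorem 8 uses Hadamard tests [4, 6], with clauses processed in parallel in the spirit of [17].

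### 1.5 Organization

Section 2 fixes notation, and Section 3 defines the matrices. Section 4 analyzes conditioning. Section 5 proves the two main upper bounds, with one lemma deferred to Section 6. Section 7 treats bisections. Sections 8 and 9 contain the lower bounds.

## 2 Preliminaries

We write $q=|D|$, $h=\lfloor k/2\rfloor$ and $N=2(nq)^h$. Constants in $O(\cdot)$ may depend on $k$ and $q$. For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. Running times omit a factor polynomial in the input length.

*Constraint satisfaction problems:* An instance $\mathcal I=(V,\omega,P)$ has $|V|=n$, a distribution $\omega$ on $V^k$, and payoffs $P_S:D^k\to[0,1]$. For $x:V\to D$, let $x(S)=(x(S_1),\dots,x(S_k))$ and $\mathbf{val}(x)=\mathbf E_{S\sim\omega}P_S(x(S))$. The maximum value is $\mathbf{opt}(\mathcal I)$. Without loss of generality, if a variable is repeated in $S$ then $P_S$ reads only its first occurrence.

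A *fractional assignment* $y$ gives a distribution $y_w$ on $D$ to each $w\in V$. For $k$ fractional assignments define
$$\Phi(y^1,\dots,y^k)=\mathop{\mathbf E}_{S\sim\omega}\ \mathop{\mathbf E}_{\xi\sim y^1_{S_1}\times\cdots\times y^k_{S_k}}P_S(\xi).$$
Then $\Phi(y):=\Phi(y,\dots,y)$ is the expected value of an assignment drawn independently from $y$. The method of conditional expectations finds an assignment of value at least $\Phi(y)$.

*Density condition:* For $J\subseteq[k]$, let $\omega_J$ be the marginal of $\omega$ on $J$.

**Definition 1** Let $\nu$ be a distribution on $V$ and $\Delta\in(0,1]$. We call $\omega$ *$t$-wise $\Delta$-dense with respect to $\nu$* if
$$\Delta\cdot\omega_J(v)\le\nu^J(v):=\prod_{j\in J}\nu(v_j)\qquad\text{for all } |J|=t \text{ and } v\in V^J .$$

By summation, the inequality also holds for $|J|<t$. We regard $\nu$ as part of the input. We may assume $\nu>0$, since a variable with $\nu(w)=0$ occurs in no constraint.

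For uniform $\nu$, the definition says that the marginals are $\Delta$-dense in the sense of [28]. Other choices of $\nu$ cover local density.

**Lemma 1** *Suppose that every marginal $\omega_J$ with $|J|=t$ is $\Delta$-locally dense, that is, $\Delta\,\omega_J(v)\le n^{1-t}\sum_{j\in J}\omega_{\{j\}}(v_j)$. Then $\omega$ is $t$-wise $\Delta/(kt2^t)$-dense with respect to $\nu=\frac1{2n}+\frac1{2k}\sum_i\omega_{\{i\}}$.*

*Proof* We have $1/n\le2\nu$ and $\omega_{\{j\}}\le2k\nu$. So each of the $t$ terms is at most $k2^t\nu^J(v)$. ∎

*The relaxations:* An $\ell$-round Sherali-Adams solution $\mu$ consists of distributions on $D^U$, for $|U|\le\ell$, that agree on common variables. For a tuple $S$, let $\mu_S$ be the law of $x(S)$. The objective is $\mathbf{val}_{\rm LP}(\mu)=\mathbf E_{S\sim\omega}\mathbf E_{\xi\sim\mu_S}P_S(\xi)$. Conditioning on the values of $s$ variables gives an $(\ell-s)$-round solution.

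The *moment matrix* $Y(\mu)$ is indexed by the events $x(a)=\alpha$, where $a$ is a tuple of at most $h$ variables. Each entry is the probability that both events hold. If $\ell\ge hR$, then every principal submatrix of order $R$ is positive semidefinite, because it is the Gram matrix of $R$ jointly distributed indicators.

We call $\mu$ *semidefinite* if the whole moment matrix is positive semidefinite after every conditioning on at most $\ell-2h$ variables. These constraints form a semidefinite program of size $n^{O(\ell)}$. They are implied by the Lasserre relaxation of degree $2\ell$.

*Matrix concentration:* Let $\mathbf E_{s}$ denote expectation given the first $s$ steps of a random process.

**Lemma 2** *Let $M_1,\dots,M_T$ be an adapted sequence of real $d_1\times d_2$ matrices with $d_1+d_2\le N$. Suppose that $\|M_s\|$, $\|\mathbf E_{s-1}M_sM_s^\top\|$ and $\|\mathbf E_{s-1}M_s^\top M_s\|$ are always at most $\Gamma$. Then for $\lambda\in(0,1]$,*
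$$\Pr\Big[\Big\|\frac1T\sum_{s=1}^T(M_s-\mathbf E_{s-1}M_s)\Big\|\ge\lambda\Big]\le N e^{-\lambda^2T/(4\Gamma)} .$$

This is the rectangular matrix Freedman inequality [25, Corollary 1.3], with increments bounded by $2\Gamma$ and quadratic variations bounded by $\Gamma T$.

## 3 Matrices attached to variables

In Sections 3–5, $\omega$ is $t$-wise $\Delta$-dense with respect to $\nu$, and $t>k/2$. Thus $t\ge h+1$. Put
$$\Gamma=4q^{k-1}/\Delta .$$

Fix $i\in[k]$ and a partition $[k]\setminus\{i\}=A\cup B$ with $|A|,|B|\le h$. We write a scope as $S=(w,a,b)$, where $w=S_i$, $a\in V^A$ and $b\in V^B$. Define the distributions $\pi_A=(\omega_A+\nu^A)/2$ and $\pi_B=(\omega_B+\nu^B)/2$, and let $\rho_w(a,b)=\omega(w,a,b)/\nu(w)$. Since $|A|+1\le t$,
$$\sum_b\rho_w(a,b)\le\frac{2\pi_A(a)}{\Delta}\qquad\text{and}\qquad\mathop{\mathbf E}_{w\sim\nu}\sum_b\rho_w(a,b)=\omega_A(a)\le2\pi_A(a).\tag{1}$$
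The same bounds hold with $A$ and $B$ exchanged.

A *test* $F$ is a family of functions $F_{a,b}:D^A\times D^B\to[-1,1]$. Let $M_i(w,F)$ be the matrix with rows $(a,\alpha)\in V^A\times D^A$, columns $(b,\beta)\in V^B\times D^B$, and entries
$$M_i(w,F)_{(a,\alpha),(b,\beta)}=\frac{\rho_w(a,b)\,F_{a,b}(\alpha,\beta)}{\sqrt{\pi_A(a)\pi_B(b)}} .$$
It has at most $N$ rows and columns in total.

**Lemma 3** *Every $M=M_i(w,F)$ satisfies $\|M\|\le\Gamma$. If $(w,F)$ is random and $w$ has law $\nu$, then $\|\mathbf E\,M^\top M\|\le\Gamma$ and $\|\mathbf E\,MM^\top\|\le\Gamma$.*

*Proof* For a vector $z$, the Cauchy-Schwarz inequality and (1) give
$$(Mz)_{a,\alpha}^2\le\frac{\sum_{b,\beta}\rho_w(a,b)}{\pi_A(a)}\sum_{b,\beta}\frac{\rho_w(a,b)z_{b,\beta}^2}{\pi_B(b)}\le\frac{2q^{|B|}}{\Delta}\sum_{b,\beta}\frac{\rho_w(a,b)z_{b,\beta}^2}{\pi_B(b)} .$$
Summing over $(a,\alpha)$, we get
$$\|Mz\|^2\le\frac\Gamma2\sum_{b,\beta}\frac{\sum_a\rho_w(a,b)}{\pi_B(b)}\,z_{b,\beta}^2 .$$
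The right side does not depend on $F$. By (1) for $B$, it is at most $(\Gamma/\Delta)\|z\|^2\le\Gamma^2\|z\|^2$, and its mean over $w\sim\nu$ is at most $\Gamma\|z\|^2$. The argument for $M^\top$ is symmetric. ∎

## 4 Conditioning operations for dense marginals

We measure the dependence of a solution by
$$\mathrm{dep}(\mu)=\mathop{\mathbf E}_{S\sim\omega}\|\mu_S-\mu_{S_1}\times\cdots\times\mu_{S_k}\|_1 .$$
For fixed $k$ and $q$, this tends to zero exactly when the average total correlation used in [28] does.

Let $S_{-i}$ be $S$ without coordinate $i$, and put $\mathrm{dep}_i(\mu)=\mathbf E_{S\sim\omega}\|\mu_S-\mu_{S_i}\times\mu_{S_{-i}}\|_1$. Split off one coordinate at a time, and use the fact that taking marginals does not increase $L_1$ distance. This gives
$$\mathrm{dep}(\mu)\le\sum_{i=1}^k\mathrm{dep}_i(\mu).\tag{2}$$

### 4.1 A matrix martingale

Let $\mu^0$ be a solution with at least $T+k$ rounds. For $s=1,\dots,T$, draw $w_s\sim\nu$ and then $\sigma_s\sim\mu^{s-1}_{w_s}$. Let $\mu^s$ be $\mu^{s-1}$ conditioned on $x(w_s)=\sigma_s$. The probability under $\mu^s$ of any event on at most $k$ variables is a martingale in $s$.

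Fix $i,A,B$ as in Section 3, and define
$$X(\mu)_{(a,\alpha),(b,\beta)}=\sqrt{\pi_A(a)\pi_B(b)}\ \Pr_\mu[x(a)=\alpha,\ x(b)=\beta].$$
Then
$$\langle M_i(w,F),X(\mu)\rangle=\sum_{a,b}\rho_w(a,b)\,\mathbf E_\mu F_{a,b}(x(a),x(b)).\tag{3}$$
The absolute value of (3) is at most $\omega_{\{i\}}(w)/\nu(w)\le1/\Delta$.

**Lemma 4** *There is a random matrix $Z$, which is always a difference of two convex combinations of matrices $M_i(w,F)$, such that*
$$\frac1T\sum_{s=0}^{T-1}\mathbf E\,\mathrm{dep}_i(\mu^s)=\mathbf E\langle Z,X(\mu^T)\rangle .$$
*Moreover, $|\langle Z,X(\mu^T)\rangle|\le2/\Delta$, and $\Pr[\|Z\|\ge\lambda]\le Ne^{-\lambda^2T/(4\Gamma)}$ for all $\lambda\in(0,1]$.*

*Proof* Write $X_s=X(\mu^s)$. Let $F^s$ be the test whose values are the signs of the entries of $X_s-X_{s-1}$, and let $M_s=M_i(w_s,F^s)$. By (3),
$$\langle M_s,X_s-X_{s-1}\rangle=\sum_{a,b}\rho_{w_s}(a,b)\,\big\|\mu^s_{(a,b)}-\mu^{s-1}_{(a,b)}\big\|_1 .$$
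For $S=(w_s,a,b)$, the mean of the last norm over $\sigma_s$ is $\|\mu^{s-1}_S-\mu^{s-1}_{S_i}\times\mu^{s-1}_{S_{-i}}\|_1$. Averaging over $w_s$ as well, we obtain
$$\mathbf E_{s-1}\langle M_s,X_s-X_{s-1}\rangle=\mathrm{dep}_i(\mu^{s-1}).$$

Put $Z_s=M_s-\mathbf E_{s-1}M_s$. Since $X_s$ is a martingale,
$$\mathbf E\langle Z_s,X_T\rangle=\mathbf E\langle Z_s,X_s\rangle=\mathbf E\langle M_s,X_s-X_{s-1}\rangle=\mathbf E\,\mathrm{dep}_i(\mu^{s-1}).$$
So $Z=\frac1T\sum_sZ_s$ satisfies the identity. The bound $2/\Delta$ follows from (3), and the tail bound follows from Lemmas 2 and 3. ∎

For $\epsilon\in(0,1)$, set
$$\delta=\frac{\epsilon}{2k},\qquad T(\lambda)=\Big\lceil\frac{4\Gamma}{\lambda^2}\ln\frac{2N}{\Delta\delta}\Big\rceil .$$

**Corollary 1** *Let $T=T(\lambda)$. Suppose that, for each $i$, $\|Z\|<\lambda$ implies $\langle Z,X(\mu^T)\rangle\le\delta$. Then $\mathbf E\,\mathrm{dep}(\mu^s)\le\epsilon$ for some $s<T$.*

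*Proof* The event $\|Z\|\ge\lambda$ has probability at most $\Delta\delta/2$, so $\mathbf E\langle Z,X(\mu^T)\rangle\le2\delta$. Sum over $i$ and apply (2). ∎

### 4.2 The semidefinite case

**Lemma 5** *If $\mu^0$ is a semidefinite solution with $T(\delta)+k$ rounds, then $\mathbf E\,\mathrm{dep}(\mu^s)\le\epsilon$ for some $s<T(\delta)$.*

*Proof* Let $T=T(\delta)$. The matrix $Y(\mu^T)$ is the Gram matrix of vectors $v_{a,\alpha}$ with $\sum_\alpha\|v_{a,\alpha}\|^2=1$ for each $a$. Let $G_A$ have columns $\sqrt{\pi_A(a)}\,v_{a,\alpha}$, and define $G_B$ likewise. Both have Frobenius norm 1, and $X(\mu^T)=G_A^\top G_B$. Hence $\langle Z,X(\mu^T)\rangle=\langle G_AZ,G_B\rangle\le\|Z\|$. Apply Corollary 1 with $\lambda=\delta$. ∎

### 4.3 The linear programming case

The next lemma replaces global positive semidefiniteness. We prove it in Section 6.

**Lemma 6** *Let $p$ be a positive probability vector on at most $N$ indices. Let $\gamma\in(0,1)$, let $L$ be a power of two, and let $R\ge\gamma^{-L}$ be an integer. Suppose that the symmetric matrices $W$ and $Y$ satisfy the following.*

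1. *$\sum_v|W_{uv}|\le p_u$ for all $u$.*
2. *The matrix $H$ with entries $W_{uv}/\sqrt{p_up_v}$ has $\|H\|\le\gamma N^{-1/(2L)}$.*
3. *The entries of $Y$ lie in $[-1,1]$, and its principal submatrices of order at most $R+1$ are positive semidefinite.*

*Then $\langle W,Y\rangle\le2\gamma$.*

**Lemma 7** *For fixed $\Delta$ and $\epsilon$, there is $\ell=2^{O(\sqrt{\log n})}$ such that every $\ell$-round Sherali-Adams solution $\mu^0$ has $\mathbf E\,\mathrm{dep}(\mu^s)\le\epsilon$ for some $s\le\ell-k$.*

*Proof* Let $L$ be the least power of two with $L\ge\sqrt{\ln N}$. Set
$$\gamma=\frac{\delta}{2\Gamma},\qquad R=\lceil\gamma^{-L}\rceil,\qquad\lambda=\gamma N^{-1/(2L)},\qquad T=T(\lambda),\qquad \ell=T+k(R+1).$$
Both $R$ and $T$ are $2^{O(\sqrt{\log n})}$. We check the hypothesis of Corollary 1, so assume $\|Z\|<\lambda$.

Take as indices the disjoint union of the rows and the columns of $Z$. Give them the weights $p_{a,\alpha}=\pi_A(a)/(2q^{|A|})$ and $p_{b,\beta}=\pi_B(b)/(2q^{|B|})$. Let $W$ be symmetric, with zero diagonal blocks and
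$$W_{(a,\alpha),(b,\beta)}=\frac{\sqrt{\pi_A(a)\pi_B(b)}}{2\Gamma}\,Z_{(a,\alpha),(b,\beta)} .$$

By (1) and the form of $Z$ in Lemma 4, the absolute sum of row $(a,\alpha)$ is at most
$$\frac1{2\Gamma}\cdot2\cdot\frac{2q^{|B|}\pi_A(a)}{\Delta}=p_{a,\alpha}.$$
The rows $(b,\beta)$ are symmetric, so condition 1 holds. The off-diagonal block of $H$ is $(q^{(k-1)/2}/\Gamma)Z$, so $\|H\|\le\|Z\|$ and condition 2 holds. Let $Y$ be the moment matrix of $\mu^T$ on these indices. Condition 3 holds because $\mu^T$ has $k(R+1)$ rounds.

Lemma 6 now gives $\langle Z,X(\mu^T)\rangle=\Gamma\langle W,Y\rangle\le2\Gamma\gamma=\delta$. ∎

## 5 Putting things together

We begin with the polynomial-time scheme. For $\sigma\in D$, let $M_i(w,\sigma)$ be the matrix $M_i(w,F)$ for the test $F_{a,b}(\alpha,\beta)=P_{(w,a,b)}(\sigma,\alpha,\beta)$. For a fractional assignment $y$, put
$$\mathcal M_i(y)=\sum_{w\in V}\nu(w)\sum_{\sigma\in D}y_w(\sigma)M_i(w,\sigma).$$

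**Lemma 8** *Any fractional assignments $y,y'$ satisfy $|\Phi(y)-\Phi(y')|\le\sum_{i=1}^k\|\mathcal M_i(y)-\mathcal M_i(y')\|$.*

*Proof* Fix $i$ and integral assignments $x^j$ for $j\ne i$. Define a vector $f$ by $f_{a,\alpha}=\sqrt{\pi_A(a)}$ if $\alpha_j=x^j(a_j)$ for all $j\in A$, and $f_{a,\alpha}=0$ otherwise. Define $g$ likewise for $B$. These are unit vectors, and for every $y$,
$$f^\top\mathcal M_i(y)\,g=\Phi(x^1,\dots,x^{i-1},y,x^{i+1},\dots,x^k).$$
So changing the $i$-th argument from $y$ to $y'$ changes $\Phi$ by at most $\|\mathcal M_i(y)-\mathcal M_i(y')\|$. By averaging over independent choices of the $x^j$, the same holds when the other arguments are fractional. Now change the $k$ arguments in turn. ∎

---

**Algorithm 1**

**Input:** An instance $\mathcal I$, together with $\nu$, $\Delta$ and $\epsilon$.

1. Set $\eta=\epsilon/(3k)$ and $T=\lceil4\Gamma\eta^{-2}\ln(2kN)\rceil$. Draw $w_1,\dots,w_T$ independently from $\nu$.
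2. For each $(\sigma_1,\dots,\sigma_T)\in D^T$, find a fractional assignment $y$ that minimizes, within additive error $\eta$,
$$\max_{i\in[k]}\Big\|\mathcal M_i(y)-\frac1T\sum_{s=1}^TM_i(w_s,\sigma_s)\Big\| .$$
3. Keep the $y$ with the largest $\Phi(y)$, and round it by conditional expectations.

---

**Theorem 5** *Fix $k$ and $D$, and let $t>k/2$ and $\epsilon\in(0,1)$. Suppose that $\omega$ is $t$-wise $\Delta$-dense with respect to a given $\nu$. Then Algorithm 1 runs in time $n^{O(1/(\Delta\epsilon^2))}$. With probability at least $1/2$, it returns an assignment of value at least $\mathbf{opt}(\mathcal I)-\epsilon$. Such an assignment can also be found deterministically in time $n^{O(1/(\Delta^2\epsilon^2))}$.*

*Proof* Step 2 solves $q^T$ convex programs of polynomial size, and $T=O(\log n/(\Delta\epsilon^2))$. This gives the running time.

Let $x^*$ be optimal. The matrices $M_i(w_s,x^*(w_s))$ are independent over $s$ and have mean $\mathcal M_i(x^*)$. By Lemmas 2 and 3 and a union bound, with probability at least $1/2$,
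$$\Big\|\mathcal M_i(x^*)-\frac1T\sum_sM_i(w_s,x^*(w_s))\Big\|\le\eta\qquad\text{for all }i.\tag{4}$$
Assume (4), and consider the guess $\sigma_s=x^*(w_s)$. The minimum in Step 2 is at most $\eta$, so the $y$ found has objective at most $2\eta$. Hence $\|\mathcal M_i(y)-\mathcal M_i(x^*)\|\le3\eta$ for all $i$. Lemma 8 gives $\Phi(y)\ge\mathbf{opt}(\mathcal I)-\epsilon$.

For the deterministic version, replace $\nu(w)$ by $\lceil n\nu(w)\rceil/n'$, where $n'\le2n$ is the normalizing constant. No probability drops by more than half, so $\Delta$ drops by a factor of at most $2^t$. The new $\nu$ is the image of the uniform distribution on $n'$ points. Put an explicit constant-degree expander on these points.

We use the matrix expander Chernoff bound [15]. Assign to the vertices Hermitian $N\times N$ matrices of norm at most 1 and mean zero. Then their average along a stationary walk of length $T$ has norm at least $\lambda\in(0,1)$ with probability at most $2Ne^{-\Omega(\lambda^2T)}$. Apply this to the Hermitian dilations of $(M_i(w,x^*(w))-\mathcal M_i(x^*))/(2\Gamma)$. It follows that some walk of length $T=O(\Gamma^2\eta^{-2}\log n)$ satisfies (4). We try all $n'2^{O(T)}$ walks. ∎

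**Theorem 6** *Fix $k$ and $D$, and let $t>k/2$ and $\epsilon\in(0,1)$. Suppose that $\omega$ is $t$-wise $\Delta$-dense with respect to some $\nu$. Then $\mathbf{val}_{\rm LP}(\mu)\le\mathbf{opt}(\mathcal I)+\epsilon$ holds*

1. *for every semidefinite $\ell$-round solution $\mu$, for some $\ell=O\big(\frac{1}{\Delta\epsilon^2}\log\frac{n}{\Delta\epsilon}\big)$;*
2. *for every $\ell$-round Sherali-Adams solution $\mu$, for some $\ell=2^{O(\sqrt{\log n})}$, where the implied constant also depends on $\Delta$ and $\epsilon$.*

*Proof* Put $\mu^0=\mu$, and take $s$ from Lemma 5 or Lemma 7. Let $y$ consist of the one-variable marginals of $\mu^s$. Since the payoffs lie in $[0,1]$,
$$\mathbf{opt}(\mathcal I)\ge\Phi(y)\ge\mathbf{val}_{\rm LP}(\mu^s)-\mathrm{dep}(\mu^s).$$
Take expectations, and use $\mathbf E\,\mathbf{val}_{\rm LP}(\mu^s)=\mathbf{val}_{\rm LP}(\mu)$. ∎

By Lemma 1, both theorems apply to locally dense marginals.

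## 6 Proof of Lemma 6

Let $K_{uv}=W_{uv}/p_u$, and define
$$c_j=\sum_{u,v}p_u(K^j)_{uv}Y_{uv}.$$
Then $c_1=\langle W,Y\rangle$, and $|c_j|\le1$ by conditions 1 and 3.

*Claim* $c_{2j}\ge c_j^2-2/R$.

*Proof* Consider a walk that carries a weight, initially 1. From $u$ it moves to $v$ with probability $|K_{uv}|$ and multiplies its weight by the sign of $K_{uv}$. With the remaining probability it stays and its weight becomes zero.

Draw $u\sim p$, and run $R$ independent walks of length $j$ from $u$. Let $v_r$ and $\theta_r$ be their endpoints and weights. Then $\mathbf E\,\theta_rY_{uv_r}=c_j$. Since $W$ is symmetric, $p_u(K^j)_{uv}=p_v(K^j)_{vu}$. Hence for $r\ne r'$,
$$\mathbf E\,\theta_r\theta_{r'}Y_{v_rv_{r'}}=\sum_{u,v,v'}p_u(K^j)_{uv}(K^j)_{uv'}Y_{vv'}=c_{2j}.$$
The vector $z=c_je_u-\frac1R\sum_r\theta_re_{v_r}$ has at most $R+1$ nonzero entries. By condition 3,
$$0\le\mathbf E\,z^\top Yz\le c_j^2-2c_j^2+\frac1R+\Big(1-\frac1R\Big)c_{2j}\le c_{2j}-c_j^2+\frac2R .$$
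This proves the claim. ∎

Suppose that $c_1>2\gamma$. If $c_j>2\gamma^j$ and $2j\le L$, the claim gives $c_{2j}>4\gamma^{2j}-2\gamma^L\ge2\gamma^{2j}$. By induction, $c_L>2\gamma^L$. On the other hand, the Cauchy-Schwarz inequality and condition 2 give
$$c_L=\sum_{u,v}\sqrt{p_up_v}\,(H^L)_{uv}Y_{uv}\le\|H^L\|_F\le\sqrt N\,\|H\|^L\le\gamma^L .$$
This contradiction proves the lemma. ∎

## 7 Bisection Max-$k$-CSP

Let $D=\{0,1\}$ and let $n$ be even. A *bisection* gives the value 1 to exactly $n/2$ variables.

**Theorem 7** *Under the hypotheses of Theorem 5, with $\Delta$ and $\epsilon$ fixed, a randomized polynomial-time algorithm returns a bisection whose expected value is within $\epsilon+k/\sqrt n$ of the best bisection.*

*Proof* Add the constraint $\sum_wy_w(1)=n/2$ to Step 2 of the deterministic version of Algorithm 1. With $x^*$ an optimal bisection, the same proof gives a $y$ with $\Phi(y)\ge\mathbf{val}(x^*)-\epsilon$.

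Draw $x$ independently from $y$. Its larger side has $n/2+e$ variables, where $\mathbf E\,e\le\sqrt n/2$. Define the degree of a variable as the probability that a scope contains it. The degrees sum to at most $k$. So the $e$ variables of smallest degree on the larger side have total degree at most $2ke/n$. Flipping them gives a bisection and loses at most $k/\sqrt n$ in expectation. ∎

## 8 A lower bound on the running time

We use Gap-ETH in its standard randomized, bounded-occurrence form [12, 21]. It asserts that there are constants $c_0,\gamma_0>0$ and $d_0$ with the following property. Consider 3-CNF formulas on $n_0$ variables, each occurring in at most $d_0$ clauses. No randomized algorithm running in time $O(2^{c_0n_0})$ distinguishes satisfiable formulas from those in which every assignment violates a $\gamma_0$ fraction of the clauses.

We also use the linearity test [6], in the form of [16, Chapter 2]. If $f:\mathbb F_2^m\to\mathbb F_2^3$ violates $f(u)+f(v)=f(u+v)$ with probability $\eta<1/6$, then $f$ is $2\eta$-close to a linear map.

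**Theorem 8** *Assume Gap-ETH. There is $c>0$ such that the following holds for every sufficiently small fixed $\epsilon$. No randomized algorithm running in time $O(n^{c\epsilon^{-1/3}})$ achieves additive error $\epsilon$ on all Max-3-CSP instances with $|D|=8$ that are 2-wise $\frac12$-dense with respect to the uniform distribution.*

*Proof* Fix an integer $r\ge2$, and take a formula with $C$ clauses, where $C$ is large. Divide the variables into $r$ blocks of size $m=\lceil n_0/r\rceil$, adding unused variables if necessary.

*Groups.* Colour the clauses with $3d_0$ colours so that clauses of one colour share no variable. Split each colour class according to the blocks $(i_1,i_2,i_3)$ of the three variables. Split further into groups of at most $\lceil C/r^3\rceil$ clauses. The number $G$ of groups satisfies $r^3/2\le G\le(3d_0+1)r^3$.

Number the clauses within each group $g$. For $j\in[3]$, choose a permutation $\tau_{g,j}$ of $[m]$ such that the $j$-th variable of clause $p$ is variable $\tau_{g,j}(p)$ of block $i_j$. Let $\tau_{g,j}$ act linearly on $\mathbb F_2^m$ by $e_p\mapsto e_{\tau_{g,j}(p)}$.

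*The instance.* Let $D=\mathbb F_2^3$. The variables are the entries of a table $y_g:\mathbb F_2^m\to\mathbb F_2^3$ for each group and a table $x_i:\mathbb F_2^m\to\mathbb F_2$ for each block. In the latter, two bits of each value are ignored. Thus $n=(G+r)2^m$.

Choose $g$ and $u,v\in\mathbb F_2^m$ uniformly, and perform one of the following five tests at random.

- Check that $y_g(u)+y_g(v)=y_g(u+v)$.
- For $j=1$, $2$ or $3$, check that $y_g(u)_j+y_g(v)_j=x_{i_j}(\tau_{g,j}(u+v))$.
- For a uniformly random clause $p$ of $g$, check that $y_g(u)+y_g(v)+y_g(u+v+e_p)$ satisfies that clause.

Tests with the same scope are merged by averaging their payoffs. Any two queries determine $g$, and their positions in the tables are independent and uniform. So every pair marginal is at most $4^{-m}/G\le4G/n^2$.

*Completeness.* Let $z_1,\dots,z_r\in\mathbb F_2^m$ be the blocks of a satisfying assignment. The tables $x_i(u)=\langle u,z_i\rangle$ and $y_g(u)_j=\langle\tau_{g,j}u,z_{i_j}\rangle$ pass every test.

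*Soundness.* Given any tables, choose $z_i$ so that $\langle\cdot,z_i\rangle$ is a nearest linear function to $x_i$. Let $\eta_g$ be the sum of the five failure probabilities for group $g$.

Suppose that $\eta_g<1/20$. Then $y_g$ is $2\eta_g$-close to a linear map $\Lambda_g$. By the second kind of test, $x_{i_j}\circ\tau_{g,j}$ is $5\eta_g$-close to the $j$-th component of $\Lambda_g$. Since $5\eta_g<1/4$, that component is $u\mapsto\langle\tau_{g,j}u,z_{i_j}\rangle$. So $\Lambda_g(e_p)$ lists the values that $z$ gives to the variables of clause $p$. By the last test, $z$ violates at most a $7\eta_g$ fraction of the clauses of $g$.

For every group, then, the violated fraction is at most $20\eta_g$. Each group has $O(C/G)$ clauses. So if every assignment violates $\gamma_0C$ clauses, the tests fail with probability at least a constant $\gamma_1>0$ that does not depend on $r$.

*Padding.* Use the tests with probability $1/(4G)$. Otherwise use a uniformly random scope with payoff 1. Every pair marginal is now at most $2/n^2$. The optimum is 1 in the satisfiable case and at most $1-\gamma_1/(4G)$ in the other case.

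Choose $r=\Theta(\epsilon^{-1/3})$ so that $\gamma_1/(4G)>\epsilon$. An algorithm with additive error $\epsilon$ and running time $O(n^a)$ then separates the two cases in time $O(2^{an_0/r})$. Gap-ETH forces $a>c_0r$. ∎

## 9 Gap instances

### 9.1 A gap instance for the Sherali-Adams relaxation

**Theorem 9** *For $k\ge3$ and $\epsilon\in(0,1/4)$, there is $c>0$ such that the following holds for all large $n=2^m$. Some Max-$k$-XOR instance on $n$ variables has uniform marginals on every $k-1$ coordinates, has optimum at most $1/2+\epsilon$, and has a $\lfloor cm\rfloor$-round Sherali-Adams solution of value at least $1-\epsilon$.*

*Proof* *The instance.* Let $M=\lceil m/\epsilon^2\rceil$ and $d=\lfloor c'm\rfloor$, for a small constant $c'=c'(\epsilon)>0$. Choose $a_1,\dots,a_M\in\mathbb F_2^m$ so that no nonempty set of at most $4d$ of them sums to zero. Random vectors fail with probability at most $(eM/4d)^{4d}2^{-m}$, which is less than 1 for small $c'$.

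By Hoeffding's inequality and a union bound, there are $b_1,\dots,b_M\in\mathbb F_2$ such that
$$\Big|\mathop{\mathbf E}_{j\in[M]}(-1)^{b_j+\langle a_j,z\rangle}\Big|\le2\epsilon\qquad\text{for all }z\in\mathbb F_2^m .$$

Let $V=\mathbb F_2^m$. A constraint is drawn by choosing $j$ uniformly, and then $u_1,\dots,u_k$ uniformly subject to $u_1+\dots+u_k=a_j$. It requires $x(u_1)+\dots+x(u_k)=b_j$. Any $k-1$ of the $u_i$ are independent and uniform.

*The optimum.* For $f=(-1)^x$, Fourier expansion and Parseval's identity give
$$\mathbf{val}(x)=\frac12+\frac12\sum_z\hat f(z)^k\,\mathop{\mathbf E}_j(-1)^{b_j+\langle a_j,z\rangle}\le\frac12+\epsilon .$$

*The fractional solution.* Each $v\in V$ has at most one representation $v=\sum_{j\in J}a_j$ with $|J|\le2d$. Denote it by $J(v)$ when it exists. Let $E\subseteq[M]$ contain each index independently with probability $\epsilon$. Define
$$\varphi_E(v)=\begin{cases}(-1)^{\sum_{j\in J(v)}b_j}&\text{if }J(v)\text{ exists, }|J(v)|\le d\text{ and }J(v)\cap E=\emptyset,\\0&\text{otherwise,}\end{cases}$$
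and put $\varphi(v)=\epsilon\,\mathbf 1[v=0]+(1-\epsilon)\,\mathbf E\,\varphi_E(v)$. Note that $\varphi(0)=1$.

Let $\ell=\lfloor\epsilon d/2\rfloor$, and let $U\subseteq V$ be a subspace of dimension at most $\ell$. Call $E$ *bad* if some $v\in U$ has $d<|J(v)|\le2d$ and $J(v)\cap E=\emptyset$. This has probability at most $2^\ell e^{-\epsilon d}$.

Suppose that $E$ is not bad, and let $v,v'\in U$ lie in the support of $\varphi_E$. Then $J(v+v')=J(v)\triangle J(v')$. This set avoids $E$, so it has size at most $d$. Hence the support of $\varphi_E$ in $U$ is a subgroup, and $\varphi_E$ is a character on it. It follows that $\sum_{v\in U}\varphi_E(v)(-1)^{z(v)}\ge0$ for every linear functional $z$ on $U$.

For bad $E$, the same sum is at least $-2^\ell$. Therefore, for large $m$,
$$\sum_{v\in U}\varphi(v)(-1)^{z(v)}\ge\epsilon-4^\ell e^{-\epsilon d}\ge\epsilon-(2/e)^{\epsilon d}\ge0 .$$
Dividing the left side by $|U|$ gives a probability distribution on the functionals $z$, under which $\mathbf E(-1)^{z(v)}=\varphi(v)$ for all $v\in U$.

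Given at most $\ell$ variables, let $U$ be their span, draw $z$ from this distribution, and set $x(u)=z(u)$. The parity of any subset $Q$ of these variables has bias $\varphi(\sum_{u\in Q}u)$, which depends only on $Q$. So the local distributions are consistent. Since $\varphi(a_j)=(1-\epsilon)^2(-1)^{b_j}$, every constraint is satisfied with probability $\frac12+\frac12(1-\epsilon)^2\ge1-\epsilon$. ∎

### 9.2 An obstruction to conditioning

The last construction is a true distribution on assignments, so it is feasible for every relaxation considered here.

**Theorem 10** *Let $2\le t<k$, let $p\ge k$ be prime, and put $r=\lfloor(k-2)/(t-1)\rfloor$. For $V=\mathbb F_p^m$ and $D=\mathbb F_p$, there are a scope distribution with uniform $t$-coordinate marginals and a distribution $\mu$ on $D^V$ with the following property. After any conditioning on at most $\binom{m+r}{r}/(2k)$ variables, $\mathrm{dep}$ is at least $1/2$.*

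*Proof* Let the scope be $(c(0),\dots,c(k-1))$, where $c:\mathbb F_p\to V$ is a uniformly random polynomial curve of degree less than $t$. Its $t$-coordinate marginals are uniform. Let $\mu$ be uniform on the polynomials $x:V\to\mathbb F_p$ of degree at most $r$. Since $r<p$, they form a space of dimension $K=\binom{m+r}r$. The degree of $x\circ c$ is at most $r(t-1)\le k-2$, so $x(S)$ always lies in a fixed hyperplane of $\mathbb F_p^k$.

Condition on the values on a set $U$. Each value $x(v)$ is then either determined or uniform. Let $\overline U$ be the set of determined points.

Choose $K$ points whose evaluation functionals are linearly independent. Every translate of this set has the same property, so it meets $\overline U$ in at most $|U|$ points. Averaging over translates gives $|\overline U|/n\le|U|/K\le1/(2k)$. The first inequality is the closure bound of Nie and Wang [22].

A scope therefore avoids $\overline U$ with probability at least $1/2$. For such a scope, the product of the marginals is uniform on $\mathbb F_p^k$. Its $L_1$ distance from any distribution on a hyperplane is at least $2(1-1/p)\ge1$. ∎

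For $k/2<t<k$ we have $r=1$, so the logarithmic number of conditioning steps in Lemma 5 is optimal over these domains. For $2\le t\le k/2$ we have $r\ge2$, and $\Omega(\log^2n)$ steps are needed.

## References

1. Alev, V.L., Jeronimo, F.G., Tulsiani, M.: Approximating constraint satisfaction problems on high-dimensional expanders. In: FOCS (2019)
2. Alon, N., de la Vega, W.F., Kannan, R., Karpinski, M.: Random sampling and approximation of Max-CSPs. J. Comput. Syst. Sci. **67** (2003)
3. Arora, S., Karger, D., Karpinski, M.: Polynomial time approximation schemes for dense instances of NP-hard problems. J. Comput. Syst. Sci. **58** (1999)
4. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM **45** (1998)
5. Barak, B., Raghavendra, P., Steurer, D.: Rounding semidefinite programming hierarchies via global correlation. In: FOCS (2011)
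6. Blum, M., Luby, M., Rubinfeld, R.: Self-testing/correcting with applications to numerical problems. J. Comput. Syst. Sci. **47** (1993)
7. Brandão, F.G.S.L., Harrow, A.W.: Quantum de Finetti theorems under local measurements with applications. In: STOC (2013)
8. Brandão, F.G.S.L., Harrow, A.W.: Estimating operator norms using covering nets. arXiv:1509.05065 (2015)
9. Briët, J., Gopi, S.: Gaussian width bounds with applications to arithmetic progressions in random settings. Int. Math. Res. Not. (2020)
10. Charikar, M., Makarychev, K., Makarychev, Y.: Integrality gaps for Sherali-Adams relaxations. In: STOC (2009)
11. Coja-Oghlan, A., Cooper, C., Frieze, A.: An efficient sparse regularity concept. SIAM J. Discrete Math. **23** (2009)
12. Dinur, I.: Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128 (2016)
13. Fotakis, D., Lampis, M., Paschos, V.Th.: Sub-exponential approximation schemes for CSPs: from dense to almost sparse. In: STACS (2016)
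14. Frieze, A., Kannan, R.: The regularity lemma and approximation schemes for dense problems. In: FOCS (1996)
15. Garg, A., Lee, Y.T., Song, Z., Srivastava, N.: A matrix expander Chernoff bound. In: STOC (2018)
16. Goldreich, O.: Introduction to Property Testing. Cambridge University Press (2017)
17. Guruswami, V., Lin, B., Ren, X., Sun, Y., Wu, K.: Parameterized inapproximability hypothesis under exponential time hypothesis. In: STOC (2024)
18. Hopkins, S.B., Schramm, T., Trevisan, L.: Subexponential LPs approximate Max-Cut. In: FOCS (2020)
19. Kerenidis, I., de Wolf, R.: Exponential lower bound for 2-query locally decodable codes via a quantum argument. J. Comput. Syst. Sci. **69** (2004)
20. Kothari, P.K., Mori, R., O'Donnell, R., Witmer, D.: Sum of squares lower bounds for refuting any CSP. In: STOC (2017)
21. Manurangsi, P., Raghavendra, P.: A birthday repetition theorem and complexity of approximating dense CSPs. In: ICALP (2017)
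22. Nie, Z., Wang, A.Y.: Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry. J. Combin. Theory Ser. A **134** (2015)
23. O'Donnell, R., Schramm, T.: Sherali-Adams strikes back. In: CCC (2019)
24. Raghavendra, P., Tan, N.: Approximating CSPs with global cardinality constraints using SDP hierarchies. In: SODA (2012)
25. Tropp, J.A.: Freedman's inequality for matrix martingales. Electron. Commun. Probab. **16** (2011)
26. de la Vega, W.F., Karpinski, M., Kannan, R., Vempala, S.: Tensor decomposition and approximation schemes for constraint satisfaction problems. In: STOC (2005)
27. de la Vega, W.F., Kenyon-Mathieu, C.: Linear programming relaxations of maxcut. In: SODA (2007)
28. Yoshida, Y., Zhou, Y.: Approximation schemes via Sherali-Adams hierarchy for dense constraint satisfaction problems and assignment problems. In: ITCS (2014)
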